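# On Partitioning in the Stochastic Branch and Bound Method Under Normal Uncertainty

Claude

*Autonomous unpublished manuscript*

## Foreword

The stochastic branch and bound method splits a finite set of decisions into subsets and bounds each of them from below by the expectation of its best outcome. The number of subsets needed may depend exponentially on the splitting rule. We ask whether one rule can come close, on every problem, to the best partition of that problem, even when this partition consists of sets with no simple description.

The answer is positive for jointly normal outcomes and, more generally, for objectives composed of a normal linear term and a Lipschitz function of further normal data. The rule is to cut by a random hyperplane near the mean of the scenario solutions. Suppose that $K$ subsets of any shape certify a bound when the linear term is enlarged by the factor $1+\delta$, where $0<\delta\le1$. Then the rule certifies this bound, up to a tolerance, with an expected number of subsets polynomial in $K$ and in the ratio of the noise level to the tolerance. The exponent is $O(\kappa^2/\delta)$, where $\kappa$ is a relative Lipschitz constant, equal to one for jointly normal outcomes. There is no further dependence on the dimension or on the number of decisions. The order $1/\delta$ is exact for this rule.

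## 1 Introduction

This paper concerns the choice of partitions in the stochastic branch and bound method of Norkin, Ermoliev and Ruszczyński [13]. The method minimizes $F(x)=\mathbf Ef(x,\theta)$ over a finite set $X$. A subset $Y\subset X$ receives the interchange bound

$$L(Y)=\mathbf E\min_{x\in Y}f(x,\theta)\le\min_{x\in Y}F(x),$$

and the subset with the least bound, the *record set*, is subdivided. In [13] the subdivision rule is an arbitrary deterministic one.

A small example shows how much depends on it. Let $X=\{0,1\}^N$ and $f(x,\theta)=\theta\sum_jx_j$, with $\theta$ standard normal. A box with $k$ free variables has the bound $-k/\sqrt{2\pi}$. Branching on variables therefore needs at least $2^{2N/3}$ subsets to reach the bound $-N/10$. Yet the $N+1$ level sets of $\sum_jx_j$ give the exact value $0$.

Here the good partition is easy to see. In general it is one of an enormous number of partitions, it depends on the unknown function $F$, and its members need not be convex or even connected. Nevertheless, its size is the natural measure of the difficulty of the problem, because no rule based on these bounds can use fewer subsets. Can a rule that knows nothing about the best partition produce one of comparable size?

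We prove that it can, up to a polynomial, in a class of models with a normal component. For jointly normal outcomes the statement is particularly simple. At a fixed ratio of noise level to tolerance, random cuts with *two* scenarios per subproblem are within a fixed power of the best partition with *one* scenario per subproblem.

We know of no earlier guarantee of this kind for the interchange bound. Bounds based on several scenarios were developed in [11] and [14], and tree sizes for random two-stage packing problems are estimated in [6]. In deterministic integer programming, strong branching can be exponentially worse than the best tree [5], and the size of the smallest variable branching tree is hard to approximate [9].

The closest earlier work is geometric. Cuts with a random direction and a perturbed threshold come from the random projection trees of Dasgupta and Freund [3]; see also [7]. For those trees, and for random hyperplane tessellations [8], [17], one bounds the diameters of cells in terms of the doubling dimension, covering numbers or Gaussian widths of the set. These quantities can be arbitrarily large for a problem which is certified by two subsets, and they take no account of $F$. In the centered linear case our cutting point is the Steiner point, which is used together with the mean width in [2]. Counting cells by intrinsic volumes is a standard device of stochastic geometry [15].

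Section 2 describes the models. Section 3 gives the algorithm and derives the main theorem from three estimates, which are proved in section 4. Section 5 shows that the dependence on $\delta$ is exact for our rule and that some assumption on the distribution is necessary.

## 2 Models with a normal component

Let $X$ be finite and $F^*=\min_XF$. Norms are Euclidean, and $C$ denotes absolute constants. We make two assumptions.

**(A1)** The scenario $\theta=(\xi,g)$ is a standard normal vector, with $g\in R^n$, and

$$f(x,\theta)=\varphi(x,\xi)+\langle a(x),g\rangle ,$$

where $a:X\to R^n$ is given and each $\varphi(x,\cdot)$ is integrable.

**(A2)** There is $\kappa\ge1$ such that, for all $x,y\in X$, the function $f(x,\cdot)-f(y,\cdot)$ is Lipschitz with constant $\kappa\|a(x)-a(y)\|$.

No convexity is required, and $F$ may be any function on $X$.

**Example 1.** *Jointly normal outcomes*

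Every normal vector $(f(x,\theta))_{x\in X}$ can be represented as $F(x)+\langle a(x),g\rangle$, so $\kappa=1$. This includes the stochastic knapsack problem of [13] with normal, arbitrarily correlated, objective coefficients. There $a$ is linear.

**Example 2.** *Two-stage problems with random first-stage costs*

Let $X$ consist of integer vectors in $R^n$ and let

$$f(x,\theta)=\sum_{j=1}^n(c_j+g_j)x_j+\sum_iQ_i(x,\xi_i).$$

Suppose that the $\xi_i$ are disjoint blocks of $\xi$, that each recourse cost $Q_i$ is $\Lambda$-Lipschitz in $\xi_i$, and that each variable $x_j$ enters at most $k$ of the $Q_i$. Take $a(x)=x$. At most $k\|x-y\|^2$ recourse terms differ between $x$ and $y$, and each difference is $2\Lambda$-Lipschitz in its own block. Hence (A2) holds with $\kappa^2=1+4k\Lambda^2$, whatever the size of the problem.

A single term covers any Lipschitz recourse. An instance is the facility location problem of [13], with independent normal opening costs of equal variance and with nonnegative demands that are Lipschitz functions of $\xi$.

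If the first-stage costs are deterministic, a normal term can be added artificially. This leaves $F$ unchanged and keeps all bounds valid, but our comparison is then with the best partition of the perturbed problem.

## 3 Branch and bound with random cuts

### 3.1 Outline of the method

For $Y\subset X$ define

$$L_s(Y)=\mathbf E\min_{x\in Y}\,[\varphi(x,\xi)+s\langle a(x),g\rangle],\qquad L_s(\emptyset)=+\infty .$$

Thus $L=L_1$. The function $s\mapsto L_s(Y)$ is concave and even, so it does not increase for $s\ge0$. Also $L_s(\{x\})=F(x)$.

For $t\le F^*$, let $K_s(t)$ be the least number of sets in a partition of $X$ all of whose members satisfy $L_s\ge t$. The sets are arbitrary. We shall also need

$$\Delta=\max_{x,y\in X}\|a(x)-a(y)\|,\qquad w(U)=\mathbf E\max_{x\in U}\langle a(x),g\rangle .$$

An observation of the bound $L(Y)$ yields a *scenario solution* $x_Y(\theta)\in\arg\min_{x\in Y}f(x,\theta)$, with ties broken by a fixed order. The mean and the spread of these solutions are

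$$p(Y)=\mathbf E\,a(x_Y(\theta)),\qquad\sigma(Y)=\mathbf E\,\|a(x_Y(\theta))-p(Y)\|.$$

We cut the record set near $p(Y)$. The analysis has two parts. First, the existence of a good partition forces such a cut to raise the bounds of *both* parts, with high probability, by an amount proportional to $\sigma(Y)$. Second, every subset that still needs cutting is likely to meet one of $K$ random sets of small width $w$, and the cuts break such sets into few pieces.

### 3.2 The algorithm

**Initialization.** Put $\mathcal P=\{X\}$.

**Selection.** Take $Y\in\mathcal P$ with the least $L(Y)$. If $\sigma(Y)=0$, stop.

**Estimation.** Choose any $\hat p$ and $\ell$ such that

$$\|\hat p-p(Y)\|\le\sigma(Y)/1000,\qquad\sigma(Y)/500\le\ell\le\sigma(Y)/250. \tag{3.1}$$

**Partitioning.** Draw a standard normal $\omega\in R^n$ and a uniform $u\in[-1,1]$, independently of each other and of the past. Replace $Y$ by

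$$Y^-=\{x\in Y:\langle a(x)-\hat p,\omega\rangle\le\ell u\},\qquad Y^+=Y\setminus Y^- .$$

**Deletion.** Remove an empty part, if there is one, and return to Selection.

By (A2), decisions with the same $a(x)$ have outcomes that differ by constants. So if the algorithm stops, $x_Y(\theta)$ is almost surely one fixed decision, and this decision is optimal.

We first suppose that Selection uses exact bounds. Statistical estimates are treated at the end of this section.

### 3.3 Size of the tree

Let $T(t)$ be the number of cuts made before all members of $\mathcal P$ satisfy $L\ge t$. Every binary partitioning rule has $T(t)\ge K_1(t)-1$.

**Theorem 3.1** *Assume (A1) and (A2). For all $t\le F^*$, $\eta>0$ and $0<\delta\le1$,*

$$\mathbf E\,T(t-\eta)\le\Big[12\,K_{1+\delta}(t)\Big(1+\frac{\kappa\Delta}{\eta}\Big)\Big]^{C\kappa^2/\delta}. \tag{3.2}$$

The algorithm uses none of the parameters $t,\eta,\delta$, so it satisfies all these inequalities simultaneously.

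Fix a partition $Z_1,\dots,Z_K$ of $X$ with $L_{1+\delta}(Z_k)\ge t$ for all $k$, and put

$$M=12K(1+\kappa\Delta/\eta),\qquad\rho=\kappa\sqrt{32\ln M}\ \ge8,\qquad\gamma=10^{-7}\delta/\rho .$$

Write $D(Y)=t-L(Y)$, and call $Y$ *open* if $D(Y)>\eta$. The next three lemmas are proved in section 4. Probabilities and expectations concerning a cut are conditional on the past.

**Lemma 3.2** *For every nonempty $Y\subset X$,*

$$\min_kL(Y\cap Z_k)\le L(Y)+2\rho\sigma(Y)+\eta/2 .$$

*In particular, an open set satisfies $\eta<D(Y)\le4\rho\sigma(Y)$.*

**Lemma 3.3** *Let $D(Y)\ge0$ and $\eta\le4\rho\sigma(Y)$. With probability at least $3/4$, a cut of $Y$ is successful, in the sense that*

$$\min\{L(Y^-),L(Y^+)\}\ge L(Y)+\gamma\sigma(Y).$$

**Lemma 3.4** *For every $r>0$ there is a function $\Psi$ on subsets of $X$, nondecreasing under inclusion, such that $\Psi(\emptyset)=0$ and*

$$1\le\Psi(U)\le2\exp\big(\pi w(U)^2/r^2\big)\quad\text{for }U\ne\emptyset .$$

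*Moreover, if $Y$ is cut and $U\subset Y$, then*

$$\mathbf E\,[\Psi(U\cap Y^-)+\Psi(U\cap Y^+)]\le\big(1+250\,r/\sigma(Y)\big)\,\Psi(U).$$

**Proof of Theorem 3.1.** Take $K=K_{1+\delta}(t)$. The sets produced by the algorithm are the nodes of a tree; a set left whole by a cut counts as a new node. Since $D$ does not increase along a path, the ancestors of an open node are open. We bound the expected number of cuts of open nodes. The order in which nodes are selected will play no role.

For $r>0$, let $\mathcal A_r$ be the family of open nodes with $\sigma<r$ all of whose proper ancestors have $\sigma\ge r$.

*Step 1.* We show that, for every fixed nonempty $U\subset X$,

$$\mathbf E\,\#\{Y\in\mathcal A_r:Y\cap U\ne\emptyset\}\le2\exp\big(4000\rho/\gamma+\pi w(U)^2/r^2\big). \tag{3.3}$$

For real $d$ define

$$\beta(d)=\frac{500\,r}{\gamma}\int_0^d\max\Big(r,\frac{y}{4\rho}\Big)^{-2}dy\ \le\ \frac{4000\rho}{\gamma}.$$

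Let $\Phi(Y)=e^{\beta(D(Y))}\Psi(U\cap Y)$ and $\Phi(\emptyset)=0$.

Consider a cut of an open node $Y$ with $\sigma=\sigma(Y)\ge r$, and put $z=250r/\sigma$. By Lemma 3.2, the maximum in the integrand is at most $\sigma$ for all $y\le D(Y)$. A successful cut therefore lowers $\beta(D)$ by at least $2z$ in both parts. If $I$ is the indicator of failure, then

$$\Phi(Y^-)+\Phi(Y^+)\le e^{\beta(D(Y))}\big[e^{-2z}+(1-e^{-2z})I\big]\big[\Psi(U\cap Y^-)+\Psi(U\cap Y^+)\big].$$

The last factor never exceeds $2\Psi(U\cap Y)$, and its expectation is at most $(1+z)\Psi(U\cap Y)$. Since $\mathbf EI\le1/4$,

$$\mathbf E\,[\Phi(Y^-)+\Phi(Y^+)]\le\Big[e^{-2z}(1+z)+\frac{1-e^{-2z}}2\Big]\Phi(Y)=\frac{1+e^{-2z}(1+2z)}2\,\Phi(Y)\le\Phi(Y).$$

Truncate the tree at the nodes that are not open or have $\sigma<r$. The sum of $\Phi$ over the current leaves of the truncated tree is a nonnegative supermartingale. A member of $\mathcal A_r$ that meets $U$ remains a leaf forever and has $\Phi\ge1$. The expected number of such nodes is thus at most $\Phi(X)$, which gives (3.3).

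*Step 2.* We now construct the sets $U$. Let $\nu^2=(1+\delta)^2-1\ge2\delta$, with $\nu>0$, and let $g'$ be an independent copy of $g$. Define

$$H_k(\theta)=\mathbf E_{g'}\min_{x\in Z_k}\,[f(x,\theta)+\nu\langle a(x),g'\rangle],$$

$$U_k(\theta)=\{x\in Z_k:f(x,\theta)\le H_k(\theta)+4\rho r\}.$$

Then $\mathbf EH_k=L_{1+\delta}(Z_k)\ge t$, and $H_k(\theta)\le\min_{Z_k}f(\cdot,\theta)$ by Jensen's inequality. If $U_k(\theta)$ is nonempty, restricting the minimum to it gives $H_k\le H_k+4\rho r-\nu w(U_k(\theta))$. Consequently,

$$w(U_k(\theta))^2\le8\rho^2r^2/\delta .$$

Let $Y\in\mathcal A_r$. By Lemma 3.2 there is $k$ with $L(Y\cap Z_k)\le t+2\rho r$. The random variable

$$\min_{x\in Y\cap Z_k}f(x,\theta)-H_k(\theta)$$

is nonnegative and has mean at most $2\rho r$. By Markov's inequality, $Y$ meets $U_k(\theta)$ with probability at least $1/2$.

Take $\theta$ independent of the run of the algorithm, apply (3.3) to each $U_k(\theta)$, sum over $k$ and average over $\theta$. We obtain

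$$\mathbf E|\mathcal A_r|\le4K\exp\big(4000\rho/\gamma+8\pi\rho^2/\delta\big). \tag{3.4}$$

*Step 3.* Assign to each open node the number $r=2^{1-i}\Delta$, $i\ge0$, for which the least value of $\sigma$ on its path from the root, ends included, lies in $[r/2,r)$. This is possible because $0<\sigma\le\Delta$. Open nodes have $\sigma>\eta/(4\rho)$, so at most $8\rho\Delta/\eta\le M^2$ values of $r$ occur. A node with the value $r$ is reached from some $Y_0\in\mathcal A_r$, possibly itself, through open nodes with $\sigma\ge r/2$.

Put $\Gamma(Y)=9^{2D(Y)/(\gamma r)}$ and $\Gamma(\emptyset)=0$. When an open node with $\sigma\ge r/2$ is cut, Lemma 3.3 yields

$$\mathbf E\,[\Gamma(Y^-)+\Gamma(Y^+)]\le2\Big(\frac14+\frac34\cdot\frac19\Big)\Gamma(Y)\le\Gamma(Y)-\frac13 ,$$

because $\Gamma(Y)\ge1$. Consider the subtree grown from $Y_0$ by such cuts. Each of them lowers the nonnegative sum of $\Gamma$ over its leaves by at least $1/3$ in expectation. Hence their expected number, given the history up to the creation of $Y_0$, is at most $3\Gamma(Y_0)\le3\cdot9^{8\rho/\gamma}$. Here we used $D(Y_0)\le4\rho r$.

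Together with (3.4) this gives

$$\mathbf E\,T(t-\eta)\le12KM^2\,9^{8\rho/\gamma}\exp\big(4000\rho/\gamma+8\pi\rho^2/\delta\big).$$

Since $\rho/\gamma=10^7\rho^2/\delta$ and $\rho^2=32\kappa^2\ln M$, inequality (3.2) follows. ∎

In Example 1, averaging two scenarios replaces $a$ by $a/\sqrt2$. Applying the theorem to the averaged problem with $1+\delta=\sqrt2$ gives the statement made in the introduction. One can also compare with $K_1$ itself, at the price of a tolerance proportional to $w(X)$.

**Corollary 3.5** *Assume (A1), (A2) and $\Delta>0$. For $t\le F^*$ and $0<\varepsilon\le1$,*

$$\mathbf E\,T\big(t-\varepsilon w(X)\big)\le\big(2\kappa K_1(t)/\varepsilon\big)^{C\kappa^2/\varepsilon}.$$

**Proof.** We have $L_{1+\delta}\ge L-\delta w(X)$, so $K_{1+\delta}(t-\delta w(X))\le K_1(t)$. Two points at distance $\Delta$ show that $w(X)\ge\Delta/\sqrt{2\pi}$. Apply the theorem at the level $t-\delta w(X)$, with $\delta=\varepsilon/2$ and $\eta=\varepsilon w(X)/2$. ∎

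In the next two remarks $\bar M$ and $\bar\rho$ denote the values of $M$ and $\rho$ for $K=|X|$. The first shows that the scenario solutions also provide good upper bounds.

**Remark.** *After $T(F^*-\eta)$ cuts, some $Y\in\mathcal P$ satisfies $\mathbf E_\theta F(x_Y(\theta))\le F^*+C\kappa^2\eta\ln\bar M$.*

**Proof.** Use the partition into singletons, with $t=F^*$ and $\delta=1$. Let $Y\in\mathcal P$ contain an optimal decision, so that $0\le D(Y)\le\eta$. After any cut of $Y$, one part has $L\le F^*$. By Lemma 3.3, either $4\rho\sigma(Y)<\eta$ or $\gamma\sigma(Y)\le\eta$. In both cases $\sigma(Y)\le\eta/\gamma$. Now apply Lemma 4.1 below with $e=f-F$ and $t'=0$, and substitute $x=x_Y(\theta)$. This gives $\mathbf EF(x_Y)\le L(Y)+2\rho\sigma(Y)+\eta/2$. ∎

**Remark.** *Fix $\eta>0$ and $0<\varepsilon<1$. Let the $i$-th node receive $O\big((1+\kappa\Delta/\eta)^2\ln\bar M\,\ln(2i/\varepsilon)\big)$ fresh observations, and let the algorithm use sample means. With probability at least $1-\varepsilon$, it coincides, until all bounds reach $t-2\eta$, with a run whose expected number of cuts is at most the right side of (3.2).*

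**Proof.** Fix $x_0\in X$. The variable $\min_Yf(\cdot,\theta)-f(x_0,\theta)$ is $\kappa\Delta$-Lipschitz, and $a(x_Y(\theta))$ lies in a set of diameter $\Delta$. By Gaussian concentration and the bounded differences inequality [1], the sample estimates $L(Y)-F(x_0)$ within $\eta/2$, and $p(Y)$ and $\sigma(Y)$ within $\eta/(4000\bar\rho)$, except with probability $\varepsilon/(2i^2)$.

Compare with the run in which inaccurate estimates are replaced by exact values. As long as some bound is below $t-2\eta$, that run selects an open node. For such a node $\sigma(Y)>\eta/(4\bar\rho)$, so (3.1) holds when $\ell$ is the estimated spread divided by $350$. The proof of Theorem 3.1 bounds the number of these cuts. ∎

## 4 Estimates for a single cut

Throughout this section $Y$ is fixed and nonempty. We write $\sigma=\sigma(Y)$, $b(x)=a(x)-p(Y)$ and $c_0=\sqrt{2/\pi}$. Replacing $a$ by $b$ in the objective changes neither the scenario solutions nor the expected minima.

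### 4.1 Spread of the scenario solutions

A union of sets may have a much lower bound than any of them. The loss can be compensated by a penalty on the distance from $p(Y)$.

**Lemma 4.1** *Let $e(x,\theta)$, $x\in Y$, be integrable, and let each $e(x,\cdot)-e(y,\cdot)$ be Lipschitz with constant $2\kappa\|a(x)-a(y)\|$. Suppose that $Y$ is a union of at most $K$ sets, on each of which $\mathbf E\min e\ge t'$. Then*

$$\mathbf E\min_{x\in Y}\,[e(x,\theta)+\rho\|b(x)\|]\ge t'-\rho\sigma-\eta/2 .$$

**Proof.** Choose $x_0\in Y$ with $\|b(x_0)\|\le\sigma$, and put $d(x)=\|a(x)-a(x_0)\|\le\|b(x)\|+\sigma$. It suffices to show that $\mathbf E\min_Y[e+\rho d]\ge t'-\eta/2$.

Subtract $e(x_0,\theta)-\mathbf Ee(x_0,\theta)$ from every $e(x,\theta)$. No expected minimum changes, and $e(x,\cdot)$ becomes $2\kappa d(x)$-Lipschitz. If $d(x)=0$, it is a constant not smaller than $t'$.

Take one of the $K$ sets and a number $r=2^{-i}\Delta$, $i\ge0$. Let $V$ be the minimum of $e$ over the elements of this set with $r/2<d(x)\le r$, if there are any. Then $\mathbf EV\ge t'$ and $V$ is $2\kappa r$-Lipschitz. Gaussian concentration [1, Theorem 5.6] gives $\mathbf P\{V\le\mathbf EV-y\}\le\exp(-y^2/(8\kappa^2r^2))$ for $y\ge0$. Therefore

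$$\mathbf E\,(t'-\rho r/2-V)_+\le\int_{\rho r/2}^\infty e^{-y^2/(8\kappa^2r^2)}dy\le\sqrt{2\pi}\,\kappa r\,e^{-\rho^2/(32\kappa^2)}=\frac{\sqrt{2\pi}\,\kappa r}{M}.$$

The quantity $t'-\min_Y[e+\rho d]$ is at most the sum of these positive parts. Its expectation is thus at most $2\sqrt{2\pi}K\kappa\Delta/M\le\eta/2$. ∎

**Proof of Lemma 3.2.** Apply Lemma 4.1 with $e=f$ and the sets $Y\cap Z_k$, and substitute $x=x_Y(\theta)$. This gives the first assertion. Next, $L(Y\cap Z_k)\ge L_{1+\delta}(Z_k)\ge t$. For an open set it follows that $D(Y)\le2\rho\sigma+\eta/2\le2\rho\sigma+D(Y)/2$. ∎

### 4.2 Increase of the lower bound

We estimate the bounds of the two parts by a Lagrange multiplier that depends on the scenario. The multiplier acts like a small amount of additional noise, so we first show that such noise costs little.

**Proof of Lemma 3.3.** Write $L=L(Y)$ and $h(\xi,g)=\min_{x\in Y}[\varphi(x,\xi)+\langle b(x),g\rangle]$. The function

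$$\psi(s,\mu)=\mathbf E\min_{x\in Y}\,[\varphi(x,\xi)+s\langle b(x),g\rangle+\mu\|b(x)\|]$$

is concave on $R^2$, and $\psi(s,0)=L_s(Y)$.

*Step 1.* We estimate $\psi$ at two points. Apply Lemma 4.1 with $e=\varphi+(1+\delta)\langle a,g\rangle$, the sets $Y\cap Z_k$, and $t'=t\ge L$. Since $\eta\le4\rho\sigma$,

$$\psi(1+\delta,\rho)\ge L-3\rho\sigma . \tag{4.1}$$

For the second point we use the rotation argument of Maurey and Pisier [16]. Let $\alpha=\delta/\rho\le1/8$ and $g_y=g\cos y+\omega\sin y$, where $\omega$ is an independent copy of $g$. The function $y\mapsto h(\xi,g_y)$ is Lipschitz. Its derivative is almost everywhere $\langle b(x_Y(\xi,g_y)),dg_y/dy\rangle$, and $dg_y/dy$ is standard normal and independent of $(\xi,g_y)$. Hence

$$\mathbf E\,|h(\xi,g_\alpha)-h(\xi,g_{-\alpha})|\le2\alpha c_0\sigma .$$

Both variables have mean $L$, so the smaller of them has mean at least $L-\alpha c_0\sigma$. The smaller one equals

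$$\min_{x\in Y}\,[\varphi(x,\xi)+\cos\alpha\,\langle b(x),g\rangle-\sin\alpha\,|\langle b(x),\omega\rangle|].$$

Jensen's inequality in $\omega$ now gives

$$\psi(\cos\alpha,-c_0\sin\alpha)\ge L-\alpha c_0\sigma . \tag{4.2}$$

Let $q=c_0\sin\alpha/\rho\le1/80$. Combine (4.1) and (4.2) with the weights $q/(1+q)$ and $1/(1+q)$. The second arguments cancel, and concavity gives $L_s(Y)\ge L-4\alpha\sigma$ at a point $s$ with

$$s-1=\frac{c_0\alpha\sin\alpha-(1-\cos\alpha)}{1+q}\ge\frac{0.79\alpha^2-0.5\alpha^2}{1+q}\ge\frac{\alpha^2}4 .$$

Using concavity once more, we get

$$L-L_{\sqrt{1+\lambda^2}}(Y)\le8\lambda^2\sigma/\alpha\qquad\text{whenever }\lambda^2\le\alpha^2/2 . \tag{4.3}$$

*Step 2.* Now let $\omega$ be the direction of the cut. Then $Y^-=\{x\in Y:\langle b(x),\omega\rangle\le\tau\}$, where $\tau=\langle\hat p-p(Y),\omega\rangle+\ell u$. Put $\lambda=\alpha/30720$ and

$$\zeta=\langle b(x_Y(\theta)),\omega\rangle,\qquad R_\pm=h(\xi,g)\pm\lambda\zeta-h(\xi,g\pm\lambda\omega)\ge0 .$$

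For $x\in Y^-$,

$$\varphi(x,\xi)+\langle b(x),g\rangle\ge h(\xi,g+\lambda\omega)-\lambda\tau=h(\xi,g)+\lambda(\zeta-\tau)-R_+ .$$

The left side is also at least $h(\xi,g)$, so it is at least $h(\xi,g)+\lambda(\zeta-\tau)_+-R_+$. On $Y^+$ the same argument gives the lower bound $h(\xi,g)+\lambda(\tau-\zeta)_+-R_-$.

By the definition of $p(Y)$ we have $\mathbf E_\theta\zeta=0$, so the positive and negative parts of $\zeta$ have equal means. With $m(\omega)=\mathbf E_\theta|\zeta|$ and $R(\omega)=\mathbf E_\theta(R_++R_-)$ we conclude that

$$\min\{L(Y^-),L(Y^+)\}\ge L+\lambda\big(m(\omega)/2-|\tau|\big)-R(\omega). \tag{4.4}$$

*Step 3.* It remains to estimate the three random terms in (4.4).

By (4.3), $\mathbf ER=2\big(L-L_{\sqrt{1+\lambda^2}}(Y)\big)\le16\lambda^2\sigma/\alpha$. Thus $R\le128\lambda^2\sigma/\alpha=\lambda\sigma/240$, except with probability $1/8$.

The ratio $m(\omega)/\sigma$ is the average of $|\langle v,\omega\rangle|$ under a fixed probability distribution on unit vectors $v$. If the ratio is at most $1/30$, at least half of this distribution satisfies $|\langle v,\omega\rangle|\le1/15$. For each $v$ the latter event has probability at most $c_0/15$. By Markov's inequality, $m(\omega)>\sigma/30$ except with probability $2c_0/15<0.11$.

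By (3.1), $|\tau|\le4\sigma/1000+\sigma/250<\sigma/120$, except with probability $10^{-4}$.

All three estimates hold with probability at least $3/4$. The increase in (4.4) is then at least $\lambda\sigma/240\ge10^{-7}\alpha\sigma=\gamma\sigma$. ∎

### 4.3 Fragmentation of a set

For a nonempty compact convex $Q\subset R^n$ put $v_0(Q)=1$ and $v_j(Q)=\mathbf E\operatorname{vol}_j(G_jQ)$, where $G_j$ is a $j\times n$ matrix of independent standard normal entries. Let $v_j(\emptyset)=0$ for all $j$.

We use two facts about the intrinsic volumes $V_j$. Tsirelson's formula (see [10, Theorem 1.9]) states that

$$V_j(Q)=\frac{(2\pi)^{j/2}}{j!\,B_j}\,v_j(Q),$$

where $B_j$ is the volume of the unit ball of $R^j$. The inequality of Chevet and McMullen [12] states that $V_j\le V_1^j/j!$. Together they give

$$v_j(Q)\le B_j\,\big(v_1(Q)/2\big)^j . \tag{4.5}$$

**Proof of Lemma 3.4.** Let $Q=\operatorname{conv}a(U)$ and $\Psi(U)=\sum_{j=0}^nr^{-j}v_j(Q)$. This function is nondecreasing and is at least $1$ on nonempty sets. We have $v_1(Q)=2w(U)$, and

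$$\sum_{j\ge0}B_jy^j=e^{\pi y^2}\big(1+\operatorname{erf}(\sqrt\pi\,y)\big)\le2e^{\pi y^2}.$$

So (4.5) gives the upper bound on $\Psi$.

Let $H$ be the cutting hyperplane and $H^\pm$ its closed half-spaces. If points of $Q\cap H^-$ and $Q\cap H^+$ have the same image under $G_j$, then so does a point of $Q\cap H$ on the segment between them. Therefore

$$v_j(Q\cap H^-)+v_j(Q\cap H^+)=v_j(Q)+v_j(Q\cap H),\qquad j\ge0 .$$

Given $\omega$, the hyperplane has the form $\langle\cdot,\omega\rangle=y$, where $y$ has density at most $1/(2\ell)\le250/\sigma$. Regarding $\omega$ as an additional row of $G_j$ and applying Fubini's theorem, we get

$$\mathbf E\,v_j(Q\cap H)\le\frac{250}\sigma\,v_{j+1}(Q).$$

Multiply by $r^{-j}$ and sum over $j$. Since $v_{n+1}=0$ and $\operatorname{conv}a(U\cap Y^\pm)\subset Q\cap H^\pm$, the assertion follows. ∎

## 5 Limits of the method

### 5.1 The order of the exponent

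For our rule the factor $1/\delta$ in (3.2) cannot be improved. The case $k=1$ below also shows that the tree size has no bound in terms of $K_1(t)$, $\kappa$ and $\Delta/\eta$ alone.

**Proposition 5.1** *There is $c>0$ with the following property. For every integer $k\ge1$ and every $0<\delta\le c$ there are a problem with $\varphi=0$ and $a(x)=x$, a level $t\le F^*$ and a tolerance $\eta\ge\Delta/30$ such that*

$$K_{1+\delta}(t)\le2^k,\qquad\mathbf E\,T(t-\eta)\ge2^{ck/\delta}.$$

**Proof.** Let $q=\lfloor k^2/(10\delta)^2\rfloor$. Let $Z$ be a finite subset of the unit ball of $R^q$ that comes within $1/q$ of every point of the ball. Put

$$X=\{-1,1\}^k\times Z,\qquad t=-\sqrt q-k/10,\qquad\eta=k/10 .$$

Then $\Delta\le2\sqrt{k+1}\le3k$. Fixing the first $k$ coordinates gives $2^k$ sets with $L_{1+\delta}\ge-(1+\delta)\sqrt q\ge t$.

Let $d=\lfloor c_1\sqrt q\rfloor$, where $c_1$ is a small absolute constant. Take $c$ so small that $q$ is large and $d\ge k$. Fix $e\in\{-1,1\}^d$ and follow the path that takes the side $e_l$ of the $l$-th cut $\langle x,\omega_l\rangle=\tau_l$. If the path reaches a set that is empty or not open, complete the sequence with independent standard normal $\omega_l$ and with $\tau_l=0$. The vectors $\omega_1,\dots,\omega_d$ are independent and standard normal, and $\mathbf E\tau_l^2\le Ck$ by (3.1).

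Write the matrix with rows $\omega_l$ as $(A,B)$, where $A$ has $k$ columns. The singular values of an $i\times j$ standard normal matrix, $i\le j$, lie within $\sqrt i+y$ of $\sqrt j$ with probability at least $1-2e^{-y^2/2}$ [4, Theorem II.13]. Hence, with probability at least $1/2$, we have $\|A\|\le C\sqrt d$ and $\|\tau\|\le C\sqrt{dk}$, and the singular values of $B$ lie in $[\sqrt q/2,2\sqrt q]$. Assume that this event occurs.

For each $v\in\{-1,1\}^k$ there is $z_v$ in the row space of $B$ such that

$$Av+Bz_v=\tau+e,\qquad\|z_v\|^2\le Cdk/q\le1 .$$

Let $P$ be the orthogonal projection onto $\ker B$. For a scenario $g=(g^0,g^1)\in R^k\times R^q$ choose

$$v=-\operatorname{sign}g^0,\qquad z=z_v-(1-\|z_v\|^2)\,Pg^1/\|Pg^1\| .$$

Then $\|z\|\le1$. Replacing $z$ by a nearest point of $Z$ changes each coordinate of $Bz$ by at most $2/\sqrt q<1$. The resulting decision lies in the set $Y_e$ of points of $X$ that are strictly on the prescribed sides of all $d$ cuts.

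The vector $z_v$ is independent of $g^1$, and $\mathbf E\|Pg^1\|\ge\sqrt{q-d-1}$. Therefore

$$L(Y_e)\le-c_0k-\Big(1-\frac{Cdk}q\Big)\sqrt{q-d-1}+\frac1{\sqrt q}\le-\sqrt q-c_0k+Cc_1k .$$

For small $c_1$ this is less than $t-\eta$. Every set on the path contains $Y_e$, so the path does not end early, and its node of depth $d$ is open.

Each of the $2^d$ paths thus leads to an open node of depth $d$ with probability at least $1/2$. All open nodes must be cut, so $\mathbf E\,T(t-\eta)\ge2^{d-1}\ge2^{ck/\delta}$ for small $c$. ∎

### 5.2 Arbitrary distributions

In Example 1 the cuts can be generated from observed outcomes, because $(f(\cdot,\theta')-f(\cdot,\theta''))/\sqrt2$ has the law of $\langle a(\cdot),\omega\rangle$ for independent scenarios $\theta',\theta''$. For arbitrary bounded outcomes, a procedure working from sampled scenarios may need about $\sqrt{|X|}$ scenarios or subsets, even when two subsets suffice.

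**Proposition 5.2** *Let $q$ be a sufficiently large multiple of $8$ and $|X|=q^2$. Consider any procedure that sees only the vectors $f(\cdot,\theta)$ for $q/8$ independent scenarios and returns a partition into at most $q/8$ sets. There is a problem with outcomes in $\{-1,0\}$ for which two sets certify the bound $-1/2$, while the least bound of the returned partition has expectation at most $-0.8$.*

**Proof.** Give the decisions independent uniform labels $j(x)\in\{1,\dots,q\}$, and let $\theta$ be uniform on the same set. Put $f(x,\theta)=-1$ if $\theta=j(x)$, and $f(x,\theta)=0$ otherwise. Then $-qL(Y)$ is the number of distinct labels in $Y$. Splitting the labels in half certifies $-1/2$.

We may suppose that the procedure learns which decisions carry each of $q/8$ distinct labels, chosen independently of the labeling. With probability tending to one as $q\to\infty$, at least $q^2/2$ decisions carry other labels. One of the returned sets then contains at least $4q$ of these decisions. Given the information of the procedure, their labels are independent and uniform on the remaining $7q/8$ values. The conditional expectation of the bound of this set is at most $-\frac78(1-e^{-4})<-0.85$. All bounds are nonpositive, so averaging over the labelings proves the claim. ∎

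## 6 Conclusions

Under (A1) and (A2), a small partition certifying a bound for a slightly noisier problem forces the tree of random cuts to be small as well. For fixed $\kappa$ and $\delta$, and up to a tolerance, the freedom to use subsets of arbitrary shape is worth only a polynomial. The information needed for branching is supplied by the scenario solutions that are computed anyway to estimate the lower bounds.

The result concerns numbers of subsets and observations. It does not bound the work of solving a scenario subproblem, which acquires one constraint with each cut. The constant $C$ obtained in (3.2) is of the order $10^{12}$, so the theorem establishes polynomial dependence and gives no usable numerical estimate.

Three questions remain open: whether the factor $\kappa^2$ is necessary, whether another rule based on linear inequalities can improve on the order $1/\delta$, and which distributions other than the normal one admit a similar guarantee.
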